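# Hessian-orthogonal block-Jacobi methods: quadratic convergence at Morse–Bott minima with sharp logarithmic dependence on the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinsteuber and Shen proved that block-Jacobi methods with Newton steps converge locally quadratically to a non-degenerate minimum if the search spaces are orthogonal with respect to its Hessian. We extend this theorem to Morse–Bott minima, using truncated Newton steps and assuming orthogonality at all nearby minimizers. We also determine how the error constant depends on the number $N$ of blocks. For given derivative bounds, spectral gap and error bound, it is $O(\log N)$ on a ball of radius of order $1/\log N$, in every dimension and for every order of the blocks. The logarithm is unavoidable for a fixed order. For a random order it disappears, in mean square, sufficiently close to the minimum. An example shows that changing orders can give superlinear convergence without orthogonality. For non-unitary joint matrix diagonalization, we obtain local quadratic convergence near every exact diagonalizer, with no uniqueness assumption.

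**Keywords:** Jacobi algorithms, local convergence properties, non-isolated minima, triangular truncation, joint diagonalization.

## 1 Introduction

Jacobi's eigenvalue method [1] solves a large problem by cycling through many small ones. Its quadratic convergence is classical, with explicit constants [2] and, under additional conditions, for multiple eigenvalues [3]. Hüper [4] and Kleinsteuber [5] explained this speed geometrically: successive minimization along subspaces converges quadratically to a non-degenerate minimum if the subspaces are orthogonal with respect to its Hessian. Kleinsteuber and Shen [6] showed that one Newton step in each subspace suffices.

Their theorem leaves two questions open. It does not cover non-isolated minima, which occur in signal separation when the sources are not identifiable. It also specifies neither the error constant nor the region where the quadratic estimate holds. These could deteriorate quickly with the number $N$ of blocks, because each step disturbs the blocks already treated.

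Other work on Jacobi-type and coordinate methods on manifolds gives linear or sublinear rates [7–9]. Quadratic convergence to non-isolated solutions is known for Newton-type methods that use the full derivative [10, 11], and we borrow the idea of truncation from [10]. For the linear Gauss–Seidel iteration, Oswald [12] found a logarithmic loss caused by triangular truncation, which random reordering removes [13]. Those results concern a fixed matrix and commuting translations. Here the Hessian varies during a sweep, and the basic transformations need not commute.

Our main result, Theorem 2, answers both questions. Under orthogonality along the minimizers, with fixed derivative bounds, spectral gap and error bound, a sweep squares the error up to a factor $O(\log N)$. We then show that this factor is sharp, study random and changing orders, and apply the results to non-unitary joint matrix diagonalization (JMD).

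## 2 Block-Jacobi sweeps on manifolds

We use the setting of [6]. Let $f$ be a smooth function on an $n$-dimensional manifold $M$. Let $\mu_x$ be a local parametrization around $x$ with $\mu_x(0)=x$, depending smoothly on $x$, and let $\mathbb R^n=V_1\oplus\dots\oplus V_N$. After a linear change of coordinates, the $V_i$ are mutually orthogonal in the Euclidean inner product. We denote the orthogonal projection onto $V_i$ by $P_i$. Linear and multilinear maps carry the operator norm.

Let $g(x)$ and $H(x)$ be the gradient and Hessian of $f\circ\mu_x$ at $0$, and put
$$H_i(x):=P_iH(x)P_i,\qquad \gamma(x):=\Big\|H(x)-\sum_iH_i(x)\Big\|,\qquad L:=1+\lceil\log_2N\rceil .$$
At a critical point $p$, the subspaces $T_0\mu_p(V_i)$ are orthogonal with respect to the Hessian of $f$ exactly when $\gamma(p)=0$.

### 2.1 Newton-steps and their truncation

The Newton step in $V_i$ replaces $x$ by $\mu_x(t)$, where $t\in V_i$ solves $H_i(x)t=-P_ig(x)$. A sweep performs one step in each block.

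**Theorem 1 ([6]).** *If $x^*$ is a local minimum with non-degenerate Hessian and $\gamma(x^*)=0$, then the iteration of sweeps converges locally quadratically to $x^*$.*

At degenerate minima the step needs a safeguard. For $f(u,y)=e^uy^2$, the Newton step in $u$ equals $-1$ however small $y\ne0$ is. For a symmetric matrix $A$ and $\tau>0$, let $A_\tau^{-1}$ be obtained by inverting the eigenvalues greater than $\tau$ and replacing the others by zero.

**Algorithm 1** *Block-Jacobi sweep with truncated Newton-steps*

> INPUT: $x^{(0)}\in M$, a threshold $\tau>0$, and an order $i_1,\dots,i_N$ of the blocks
>
> FOR $j=1,\dots,N$ DO
>
> STEP 1. Compute $t_j:=-H_{i_j}(x^{(j-1)})_\tau^{-1}\,P_{i_j}g(x^{(j-1)})$.
>
> STEP 2. Set $x^{(j)}:=\mu_{x^{(j-1)}}(t_j)$.

We write $s(x^{(0)}):=x^{(N)}$.

### 2.2 A convergence estimate that is uniform in the dimension

Let $K\ge1$ and $B:=\{v:\|v\|\le1/K\}$. We call $p\in M$ *$K$-regular* if $\mu_p$ parametrizes a chart on a domain containing $B$, the maps
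$$\nu(v,t):=\mu_p^{-1}\big(\mu_{\mu_p(v)}(t)\big),\qquad \Phi(v,t):=f\big(\mu_{\mu_p(v)}(t)\big)$$
are defined on $B\times B$, and $\|D^2\nu\|,\|D^2\Phi\|,\|D^3\Phi\|\le K$ there. All points of a given compact set are $K$-regular once $K$ is large enough.

**Theorem 2.** *Let $S$ be a compact set of local minima of $f$, let $x^*\in S$, and assume the following.*

- *(A1) Every $p\in S$ is $K$-regular, satisfies $\gamma(p)\le\gamma$, and the positive eigenvalues of all $H_i(p)$ are at least $2\tau$.*
- *(A2) Every $x\in\mu_{x^*}(B)$ can be written as $\mu_p(v)$ with $p\in S$ and $\|v\|\le K\|g(x)\|$.*

*There are $c,C>0$, depending only on $K$ and $\tau$, with the following property. Let $\gamma\le c/L$ and $\|z_0\|\le c/L$. Iterate Algorithm 1 from $\mu_{x^*}(z_0)$, with an arbitrary order in each sweep. Then the iterates $x_k=\mu_{x^*}(z_k)$ converge to a point $\mu_{x^*}(z_\infty)\in S$, and*
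$$\delta_{k+1}\le CL\,(\gamma+\delta_k)\,\delta_k \tag{1}$$
*holds both for $\delta_k=\|g(x_k)\|$ and for $\delta_k=\|z_k-z_\infty\|$. In particular, $\delta_{k+1}\le CL\delta_k^2$ if $\gamma=0$.*

A minimum $x^*$ is *Morse–Bott* if it lies on a submanifold of local minima of dimension $\dim\ker H(x^*)$. This is equivalent to the local Polyak–Łojasiewicz inequality [11].

**Corollary 1.**

*(a) In Theorem 1, let $x^*$ be $K$-regular and $H(x^*)\succeq2\tau I$. Then the untruncated method, in arbitrary orders, converges to $x^*$ whenever $\|z_0\|\le c/L$, and $\|z_{k+1}\|\le CL\|z_k\|^2$. The constants depend only on $K$ and $\tau$.*

*(b) Let $x^*$ be a Morse–Bott minimum with $\gamma(p)=0$ at all nearby minima $p$. If $2\tau$ is less than every positive eigenvalue of $H(x^*)$, then the iteration of Algorithm 1, in arbitrary orders, converges Q-quadratically to a minimum from every point near $x^*$.*

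The proof uses that the steps of a sweep are pairwise orthogonal vectors. The sum of their squared lengths will be bounded independently of $N$, although the sum of their lengths need not be. Two lemmas show that this bound suffices. The first follows the splitting argument behind Young's integral [14], at the critical exponent. For an interval $I$ of indices we write $t_I:=\sum_{j\in I}t_j$, and likewise for other sequences.

At a $K$-regular point, put $J(v):=D_t\nu(v,0)$. Since $\nu(v,0)=v$ and $\nu(0,t)=t$, we have $J(0)=I$. On $B$, the map $J$ is $K$-Lipschitz and $\|J\|\le2$.

**Lemma 1.** *Let $t_1,\dots,t_k$, $k\le N$, be pairwise orthogonal with $\|\sum_jt_j\|\le1/(6KL)$, and let $\|v_0\|\le1/(2K)$. Then the points $v_j:=\nu(v_{j-1},t_j)$ stay in $B$, and for $I=\{a+1,\dots,b\}$,*
$$\|v_b-v_a-J(v_a)t_I\|\le2KL\|t_I\|^2,\qquad \|v_b-v_a\|\le3\|t_I\|. \tag{2}$$

*Proof.* The first inequality implies the second, and the second with $a=0$ gives $v_b\in B$. By induction on $b$, we may therefore assume $v_0,\dots,v_{b-1}\in B$.

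Let $R_I:=v_b-v_a-J(v_a)t_I$. We show by induction on $h\le L-1$ that $\|R_I\|\le2K(1+h)\|t_I\|^2$ whenever $|I|\le2^h$. For a single index this is Taylor's formula. Otherwise split $I$ after an index $r$ into intervals $I',I''$ of length at most $2^{h-1}$. Then
$$R_I=R_{I'}+R_{I''}+\big(J(v_r)-J(v_a)\big)t_{I''}.$$
By the induction hypothesis, the last term has norm at most $3K\|t_{I'}\|\|t_{I''}\|$. The claim follows from $\|t_I\|^2=\|t_{I'}\|^2+\|t_{I''}\|^2$. ∎

The second lemma combines the Rademacher–Menshov splitting by length with the Christ–Kiselev splitting by mass [15]. Using both at once prevents a second logarithm.

**Lemma 2.** *Let $t_1,\dots,t_N$ be pairwise orthogonal with sum $t$. Suppose that $w_1,\dots,w_N\in\mathbb R^n$ satisfy $\|w_I\|\le\alpha\|t_I\|+\beta\|t_I\|^2$ for all intervals $I$, where $\alpha,\beta\geq 0$. Then*
$$\Big\|\sum_{i\le j}P_iw_j\Big\|\le2L\alpha\|t\|+5\beta\|t\|^2 .$$

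*Proof.* We may assume $t\ne0$. Give the index $j$ the weight $\|t_j\|^2/\|t\|^2+1/N$, so that the total weight is $2$. Every nonempty interval $I$ has a median $r\in I$ such that the parts $I^-$ and $I^+$, strictly to its left and right, each carry at most half the weight of $I$.

Start with $\{1,\dots,N\}$ at level $0$ and split recursively, discarding empty parts. The intervals of level $h$ are disjoint and have weight between $1/N$ and $2^{1-h}$. Hence $h\le L$.

For each pair $i\le j$, exactly one interval of this tree contains both indices and has $i\le r\le j$. Therefore
$$\sum_{i\le j}P_iw_j=\sum_IP_{I^-\cup\{r\}}\,w_{\{r\}\cup I^+}.$$
The terms of level $h$ are mutually orthogonal, so their sum has norm at most
$$\Big(\sum_I\big(\alpha\|t_I\|+\beta\|t_I\|^2\big)^2\Big)^{1/2}\le\alpha\|t\|+2^{(1-h)/2}\beta\|t\|^2.$$
Summing over $h=0,\dots,L$ proves the lemma. ∎

In the rest of this subsection, $c$ and $C$ denote positive constants that depend only on $K$ and $\tau$.

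**Proposition 1.** *Let $p$ be a local minimum satisfying (A1), and let $d:=\|v_0\|\le c/L$. A sweep from $x=\mu_p(v_0)$, in any order, satisfies*
$$\|t_1+\dots+t_N\|\le Cd,\qquad \|g(s(x))\|\le CL(\gamma+d)d .$$

*Proof.* Number the blocks in the order of the sweep. We work in the chart $\mu_p^{-1}$, where the intermediate points are $v_j=\nu(v_{j-1},t_j)$, and write $f(v),g(v),H(v)$ accordingly. Put $H:=H(0)\succeq0$ and $H_0:=\sum_iH_i(0)$.

From $g(v)=J(v)^\top\nabla f(v)$ we get $g(0)=0$ and $Dg(0)=H$. The maps $g$, $Dg$ and $H(\cdot)$ are $K$-Lipschitz on $B$.

*First, we bound the steps.* Put $C_0:=2\sqrt{K/\tau}$ and $C_1:=1+3C_0$. Suppose that $\|v_j\|\le C_1d$ for $j<k$. Then $\|t_j\|\le KC_1d/\tau$ for $j\le k$, and $\|v_k\|\le Cd$. The definition of the step gives
$$-\langle g(v_{j-1}),t_j\rangle=\langle H(v_{j-1})t_j,t_j\rangle\ge\tau\|t_j\|^2 .$$
For small $c$, Taylor's formula for $\Phi(v_{j-1},\cdot)$ yields $f(v_j)\le f(v_{j-1})-\frac\tau4\|t_j\|^2$. Moreover,
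$$f(v_0)\le f(0)+\tfrac K2d^2,\qquad f(v_k)\ge f(0)-\tfrac K6\|v_k\|^3\ge f(0)-\tfrac K2d^2 .$$
Hence $\sum_{j\le k}\|t_j\|^2\le C_0^2d^2$, and Lemma 1 gives $\|v_k\|\le C_1d$. By induction this holds for all $k$, and $t:=\sum_jt_j$ satisfies $\|t\|\le C_0d$.

*Second, we bound the effect of later steps on each block.* Let $w_j:=g(v_j)-g(v_{j-1})-H_0t_j$. For $I=\{a+1,\dots,b\}$,
$$\begin{aligned}w_I={}&\big[g(v_b)-g(v_a)-H(v_b-v_a)\big]+H\big[v_b-v_a-J(v_a)t_I\big]\\&+H\big(J(v_a)-J(0)\big)t_I+(H-H_0)t_I .\end{aligned}$$
By (2), $\|w_I\|\le(Cd+\gamma)\|t_I\|+2K^2L\|t_I\|^2$. Lemma 2 shows that $e:=\sum_{i\le j}P_iw_j$ satisfies
$$\|e\|\le CL(\gamma+d)d. \tag{3}$$
Put $y_i:=P_ig(v_{i-1})$ and $y:=\sum_iy_i$. Since $H_0$ is block diagonal, telescoping gives
$$g(v_N)=y+H_0t+e. \tag{4}$$
In particular, $\|y\|\le Cd+\|e\|$.

*Third, we use the Newton equations.* Let $\Pi$ be the orthogonal projection onto the range of $H_0$. It commutes with every $P_i$. Fix $i$ and regard $\Pi$, $A:=H_i(0)$ and $\tilde A:=H_i(v_{i-1})$ as operators on $V_i$. For small $c$,
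$$\|A-\tilde A\|\le\eta:=KC_1d<\tau.$$
Let $Q$ be the spectral projection of $\tilde A$ for the eigenvalues at most $\tau$. Since $A\succeq0$, we have $\|\tilde AQ\|\le\tau$. As in the Davis–Kahan argument [16], the identity
$$A\Pi Q=\Pi(A-\tilde A)Q+(\Pi Q)(\tilde AQ)$$
gives $2\tau\|\Pi Q\|\le\eta+\tau\|\Pi Q\|$, that is,
$$\|\Pi Q\|\le\eta/\tau. \tag{5}$$

The step satisfies $\tilde At_i=-(I-Q)y_i$. Thus $y_i+At_i=Qy_i+(A-\tilde A)t_i$. Applying $\Pi$ and summing squares over the blocks, we obtain
$$\|\Pi(y+H_0t)\|\le\eta\,(\|y\|/\tau+\|t\|)\le C(d^2+\|e\|).$$
Finally, $(I-\Pi)g(v_N)=(I-\Pi)(g(v_N)-H_0v_N)$ has norm at most $C(\gamma d+d^2)$. Together with (4), this gives
$$\|g(v_N)\|\le C(\gamma d+d^2+\|e\|), \tag{6}$$
and (3) completes the proof. ∎

*Proof of Theorem 2.* Put $\varepsilon_k:=\|g(x_k)\|$, so that $\varepsilon_0\le Kc/L$. Suppose that $\|z_k\|\le1/(2K)$ and $\varepsilon_k\le\varepsilon_0$. Apply Proposition 1 at the point $p$ provided by (A2). Then apply Lemma 1 to the same steps in the chart at $x^*$. For small $c$, this gives
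$$\varepsilon_{k+1}\le CL(\gamma+\varepsilon_k)\varepsilon_k\le\tfrac12\varepsilon_k,\qquad \|z_{k+1}-z_k\|\le C\varepsilon_k .$$
By induction, $\|z_k\|\le\|z_0\|+2C\varepsilon_0\le1/(2K)$ for all $k$, and $z_k$ converges. The gradient vanishes at the limit, which therefore belongs to $S$ by (A2). The inequalities $\varepsilon_k/K\le\|z_k-z_\infty\|\le2C\varepsilon_k$ transfer (1) to the iterates. ∎

*Proof of Corollary 1.* (a) We have $\|g(v)\|\ge\tau\|v\|$ for $\|v\|\le\min\{1,\tau\}/K$. Hence Theorem 2 applies with $S=\{x^*\}$ and with $\max\{K,K/\tau\}$ in place of $K$. In the proof of Proposition 1, $\tilde A\succeq(2\tau-\eta)I\succ\tau I$, so no truncation occurs.

(b) Let $\mathcal N$ be the manifold of minima. We have $T_p\mathcal N\subseteq\ker Dg(p)$, and equality holds near $x^*$ by lower semicontinuity of the rank. Thus $H(p)$ has constant rank there. Consequently (A1) holds, with $\gamma=0$ and large $K$, on a small compact neighbourhood $S$ of $x^*$ in $\mathcal N$.

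For $x$ near $x^*$, let $p\in S$ be its nearest point on $\mathcal N$ in a fixed chart. Then $x-p$ is orthogonal to $\ker Dg(p)$, so $\|x-p\|=O(\|g(x)\|)$. Also $\|\mu_p^{-1}(x)\|=O(\|x-p\|)$. This gives (A2) for large $K$. ∎

*Remark 1.* In (b), orthogonality at $x^*$ alone does not suffice. Take $f(u,y_1,y_2)=y_1^2+y_2^2+2uy_1y_2$ and $x^*=0$. A sweep in the natural order leaves $u$ unchanged and multiplies $y_2$ by $u^2$.

### 2.3 Fixed and random orders

The factor $L$ is necessary already for isolated minima in Euclidean space. The construction uses the classical example for triangular truncation [17], cf. [12].

**Theorem 3.** *There are absolute constants $K,c>0$ such that the following holds for every $N\ge5$. On $\mathbb R^N$, with $\mu_x(v)=x+v$ and one-dimensional blocks in any prescribed order, there is a cubic polynomial with a $K$-regular minimum at $0$ and $H(0)=I$ for which the Newton sweep satisfies*
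$$\max_{\|x\|=d}\|s(x)\|\ge c\min\{Ld^2,\,d\}\qquad\text{for all }d>0 .$$

Thus the constant in Corollary 1(a) has optimal order in $N$. Beyond a radius of order $1/L$, a sweep need not gain more than a fixed factor.

*Proof.* After relabelling, the order is the natural one. Let $r:=\lfloor(N-1)/2\rfloor$. Let $T$ be the $r\times r$ matrix with zero diagonal and off-diagonal entries $1/(j-k)$. Hilbert's inequality states that $\|T\|\le\pi$. Put
$$A:=\frac1\pi\,T\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
padded with zeros to size $N-1$. This matrix is symmetric, has zero diagonal, and satisfies $\|A\|\le1$. Let $R$ be its strictly lower triangular part. Testing the lower part of $T$ on a constant vector gives
$$\|R\|\ge\frac1{\pi r}\sum_{j>k}\frac1{j-k}=\frac1\pi\sum_{j=2}^r\frac1j\ge c'L$$
with an absolute constant $c'>0$.

For $x=(y,u)\in\mathbb R^{N-1}\times\mathbb R$, let $f(x):=\frac12(\|y\|^2+u^2+u\,y^\top Ay)$. Its derivatives are bounded on bounded sets independently of $N$. The first $N-1$ steps produce the vector $y^+$ with $(I+uR)y^+=-uR^\top y$, and the last step leaves it unchanged. Choose $u=\|y\|=d/\sqrt2$ and $\|R^\top y\|=\|R\|\|y\|$. Then
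$$\|y^+\|\ge \frac{u^2\|R\|}{1+u\|R\|}\ge\tfrac12\min\{u^2\|R\|,u\}.\qquad∎$$

**Theorem 4.** *Assume (A1) and (A2) with $\gamma=0$, and choose the order of the sweep uniformly at random. There is a constant $C$, depending only on $K$ and $\tau$, such that*
$$\big(\mathbb E\|g(s(x))\|^2\big)^{1/2}\le C\|g(x)\|^2$$
*for all $x$ in a neighbourhood of $x^*$. The neighbourhood may depend on the problem.*

*Proof.* Write $x=\mu_p(v_0)$ as in (A2). We use the notation of Proposition 1, now indexing $t_j$, $y_j$ and $w_j$ by their blocks. By (6), it suffices to prove $\mathbb E\|e\|^2\le Cd^4$ for small $d$. Terms $O(\cdot)$ may depend on the problem, including $N$, but are uniform over the orders and the compact set $S$.

Put $u_j:=-\Pi P_jv_0$ and $u:=\sum_ju_j$. Every sum of distinct $u_j$ has norm at most $d$. By (2), the earlier steps change the $V_j$-component of the iterate by $O(d^2)$. Hence $y_j=-\tilde Au_j+O(d^2)$, and (5) gives
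$$t_j=(I-Q)u_j+O(d^2)=u_j+O(d^2).$$

The map $(v,t)\mapsto g(\nu(v,t))-g(v)-Ht$ vanishes for $t=0$ and has zero derivative at the origin. Its quadratic Taylor polynomial is therefore $\mathsf a(v,t)+\mathsf b(t,t)$, with bilinear maps whose norms are bounded in terms of $K$.

Generate the order by sorting independent uniform variables $\theta_j\in[0,1]$, and put
$$W(\sigma):=\sum_{j:\,\theta_j\ge\sigma}\Big[\mathsf a\Big(v_0+\sum_{k:\,\theta_k<\theta_j}u_k,\;u_j\Big)+\mathsf b(u_j,u_j)\Big].$$
Then $e=\sum_iP_iW(\theta_i)+O(d^3)$. For fixed $\sigma$, the mean
$$\mathbb EW(\sigma)=(1-\sigma)\Big[\mathsf a(v_0,u)+\sum_j\mathsf b(u_j,u_j)\Big]+\frac{1-\sigma^2}2\Big[\mathsf a(u,u)-\sum_j\mathsf a(u_j,u_j)\Big]$$
has norm at most $Cd^2$.

The terms of $W(\sigma)$ that depend on $\theta_i$ are the summand $j=i$ and a term $\mathsf a(u_i,\sum u_j)$, where the sum runs over a subset of the indices. Replacing $\theta_i$ by an independent copy thus gives a function $W^{(i)}$ with
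$$\|W(\sigma)-W^{(i)}(\sigma)\|\le Cd\|u_i\|\quad\text{for all }\sigma. \tag{7}$$
The Efron–Stein inequality [18, Theorem 3.1], applied to each coordinate, states that $\mathbb E\|W-\mathbb EW\|^2\le\frac12\sum_i\mathbb E\|W-W^{(i)}\|^2$ at each fixed $\sigma$. Hence $\mathbb E\|W(\sigma)\|^2\le Cd^4$.

Finally, $W^{(i)}$ is independent of $\theta_i$ and has the same law as $W$. So (7) gives
$$\mathbb E\|P_iW(\theta_i)\|^2\le2\int_0^1\mathbb E\|P_iW(\sigma)\|^2\,d\sigma+Cd^2\|u_i\|^2 .$$
Summing over $i$ proves the claim. ∎

### 2.4 Non-orthogonal search spaces

Now let $x^*$ be a non-degenerate minimum, let $H:=H(x^*)$, and use untruncated steps. As computed in [6], the derivative at $x^*$ of the step in $V_i$ is $I-E_i$, where $E_i$ is the $H$-orthogonal projection onto $V_i$.

For a fixed order, the product $G$ of these projections has $H$-norm less than one. Indeed, a vector whose norm is preserved is $H$-orthogonal to every $V_i$. By [19, 10.1.4], the spectral radius $\rho(G)$ is then the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all runs converging to $x^*$. The following elementary observation makes Remark 1 of [6] precise.

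**Proposition 2.** *If $\gamma(x^*)\ne0$, then $\rho(G)>0$ for every fixed order.*

*Proof.* Number the blocks in that order and put $G_k:=(I-E_k)\cdots(I-E_1)$, with $G_0:=I$. Let $\xi$ run through an $H$-orthonormal basis of $V_k$. Then
$$\operatorname{tr}G=n-\sum_k\operatorname{tr}(E_kG_{k-1})=\sum_k\sum_\xi\big(1-\langle\xi,G_{k-1}\xi\rangle_H\big).$$
Every term is nonnegative. It vanishes only if $G_{k-1}$ preserves the norm of $\xi$, which forces $\xi\perp_HV_1,\dots,V_{k-1}$. Hence $\operatorname{tr}G>0$. ∎

This obstruction can disappear when the order changes, even though every sweep still visits each block once.

**Theorem 5.** *There is a positive definite, non-diagonal $4\times4$ matrix $H$ with the following property. At every minimum with $H(x^*)=H$, the Newton sweeps with one-dimensional blocks in the periodically repeated orders*
$$(4,1,2,3),\qquad(3,1,4,2),\qquad(1,3,2,4)$$
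*converge locally, with $\|x_{6k+6}-x^*\|=O(\|x_{6k}-x^*\|^2)$.*

*Proof.* Let $z$ be the positive root of $17400z^2+530z=1$, put $a:=\sqrt z<1/20$, and let
$$H:=I-\begin{pmatrix}0&0&2a&-2a\\0&0&a&a\\2a&a&0&28z\\-2a&a&28z&0\end{pmatrix}.$$
This matrix is strictly diagonally dominant, hence positive definite. The linearized step $i$ replaces $\xi_i$ by $((I-H)\xi)_i$. These steps are idempotent, and steps $1$ and $2$ commute. The six sweeps therefore act as the sequence
$$4,\ (1,2,3,1,4),\ (1,2,3,2,4),\ (1,2,3,1,4),\ 1,2,3,2,4 .$$

Put $\sigma:=\xi_3+5\xi_4$. By substitution, the two kinds of bracket replace $(\xi_3,\xi_4)$ as follows:
$$\begin{aligned}(1,2,3,1,4):&\quad z\sigma\,(5,\ 1+120z),\\(1,2,3,2,4):&\quad(5z\sigma,\ 145z^2\sigma-4z\xi_3+5z\xi_4).\end{aligned}$$
The second map sends $(5,1+120z)$ to a vector with
$$\sigma=25z(17400z^2+530z-1)=0.$$
Hence $\xi_3=\xi_4=0$ after the third bracket, and the next two steps give $\xi=0$. The composition of the six sweeps thus has zero derivative at $x^*$, and Taylor's formula completes the proof. ∎

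## 3 Applications in Joint Matrix Diagonalization

Let $C_1,\dots,C_q$ be real symmetric $m\times m$ matrices, $m\ge2$. Let $\mathcal{OB}(m)$ be the manifold of invertible matrices with unit columns. Following [6, 20], we minimize
$$f(X):=\frac14\sum_{i=1}^q\|\operatorname{off}(X^\top C_iX)\|_{\mathrm F}^2$$
on $\mathcal{OB}(m)$. Here $\operatorname{off}$ and $\operatorname{ddiag}$ denote the off-diagonal and diagonal parts of a matrix. For $Z$ with zero diagonal, $\mu_X(Z)$ is obtained by normalizing the columns of $X(I+Z)$. We measure $Z$ in the Frobenius norm. The $N=m(m-1)/2$ blocks consist of the pairs of entries $(z_{jk},z_{kj})$.

Let $X^*$ be an exact joint diagonalizer, and put $\Lambda_i:=X^{*\top}C_iX^*$. Let $\lambda_j\in\mathbb R^q$ collect the $j$-th diagonal entries of the $\Lambda_i$. Then
$$f(\mu_{X^*}(Z))=\frac12\sum_{j<k}\|z_{jk}\lambda_j+z_{kj}\lambda_k\|^2+O(\|Z\|^3). \tag{8}$$
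So the Hessian is block diagonal, as is known from [20], and its blocks are the Gram matrices of the pairs $\lambda_j,\lambda_k$. Theorem 1 applies only if every such pair is linearly independent.

**Theorem 6.** *Let $X^*\in\mathcal{OB}(m)$ be any exact joint diagonalizer.*

*(a) For every sufficiently small $\tau>0$, the iteration of Algorithm 1, in arbitrary orders, converges Q-quadratically to an exact joint diagonalizer from every point near $X^*$.*

*(b) If the eigenvalues of all the Gram matrices are at least $2\tau$, then Corollary 1(a) holds with radius $c/\log m$ and error constant $C\log m$. Here $c$ and $C$ depend only on $\tau$, $\|X^*\|_2$ and $\max_j\|\lambda_j\|$.*

*(c) Let the $\lambda_j$ be pairwise independent, and let some three of them be independent. Replace $C_i$ by $C_i+\varepsilon F_i$ with symmetric $F_i$. For all $(F_1,\dots,F_q)$ outside a hyperplane and all sufficiently small $\varepsilon\ne0$, the Newton sweep in any fixed order has $0<\rho(G)=O(|\varepsilon|)$ at the perturbed minimum.*

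*Proof.* (a) By (8), every $Z\in\ker H(X^*)$ satisfies $Z^\top\Lambda_i+\Lambda_iZ=0$. Hence $\exp(Z)^\top\Lambda_i\exp(Z)=\Lambda_i$ for all $i$. Normalizing the columns of $X^*\exp(Z)$ therefore gives an exact diagonalizer, with chart coordinate $Z+O(\|Z\|^2)$. Thus $X^*$ is Morse–Bott. Formula (8) holds at every exact diagonalizer, so Corollary 1(b) applies.

(b) We must bound $K$ independently of $m$. Put
$$\Delta(W):=\operatorname{ddiag}(W^\top X^{*\top}X^*W)^{-1/2},\qquad W:=(I+Z)\,\Delta(I+Z)\,(I+T),$$
and $U:=W\Delta(W)-I$. Then $\nu(Z,T)=W\operatorname{ddiag}(W)^{-1}-I$, and
$$\Phi(Z,T)=\frac14\sum_i\operatorname{tr}(O_i^\top O_i),\qquad O_i:=\operatorname{off}(U^\top\Lambda_i+\Lambda_iU+U^\top\Lambda_iU).$$
We have $\|AA'\|_{\mathrm F}\le\|A\|_2\|A'\|_{\mathrm F}$, and $\operatorname{ddiag}$ contracts the Frobenius norm. Hence these formulas define holomorphic maps with $\|\nu\|_{\mathrm F},\|U\|_{\mathrm F}\le1$ on a complex ball whose radius depends only on $\|X^*\|_2$. On this ball,
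$$|\Phi|\le\frac94\sum_i\|\Lambda_iU\|_{\mathrm F}^2\le\frac94\max_j\|\lambda_j\|^2.$$
Cauchy's estimates and polarization give the required derivative bounds.

(c) Relabel so that $\lambda_1\notin\operatorname{span}(\lambda_2,\lambda_3)$. The implicit function theorem gives a smooth family $X_\varepsilon$ of non-degenerate minima. The matrix $G$ depends smoothly on $\varepsilon$ and vanishes at $\varepsilon=0$, so $\rho(G)=O(|\varepsilon|)$.

Let $y_{jk}\in\mathbb R^q$ collect the $(j,k)$ entries of the matrices $X_\varepsilon^\top(C_i+\varepsilon F_i)X_\varepsilon$. Then $y_{jj}=\lambda_j+O(\varepsilon)$, and $y_{jk}=O(\varepsilon)$ for $j\ne k$. Let $\zeta\in\mathbb R^q$ collect the $(2,3)$ entries of the $X^{*\top}F_iX^*$.

The derivative of $y_{23}$ at $\varepsilon=0$ lies in $\zeta+\operatorname{span}(\lambda_2,\lambda_3)$. Stationarity in $z_{23}$ and $z_{32}$ shows that $\langle y_{23},y_{22}\rangle$ and $\langle y_{23},y_{33}\rangle$ are $O(\varepsilon^2)$. Hence
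$$y_{23}=\varepsilon\zeta^\perp+O(\varepsilon^2),$$
where $\zeta^\perp$ is the component of $\zeta$ orthogonal to $\lambda_2$ and $\lambda_3$.

Now vary only $z_{12}$ and $z_{13}$, which belong to different blocks. Just one term of $f\circ\mu_{X_\varepsilon}$ depends on both. It is
$$\tfrac12\|y_{23}+z_{12}y_{13}+z_{13}y_{12}+z_{12}z_{13}y_{11}\|^2,$$
multiplied by a smooth normalization factor equal to $1$ at the origin. Its mixed derivative there is
$$\langle y_{11},y_{23}\rangle+O(\varepsilon^2)=\varepsilon\langle\lambda_1,\zeta^\perp\rangle+O(\varepsilon^2).$$
The coefficient is a nonzero linear functional of $(F_1,\dots,F_q)$. Outside its kernel, $\gamma(X_\varepsilon)\ne0$ for small $\varepsilon\ne0$, and Proposition 2 applies. ∎

*Remark 2.* The experiments in [6] suggest that noise reduces the convergence from quadratic to linear. Part (c) confirms this for the worst-case local rate under small generic noise.
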